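# Latent Processes With Uniform Marginals on Convex Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifiability theory for contrastive learning often takes the latent variables to be uniform on a convex body. For multi-view time series, Huang et al. [2023] combine this assumption with a full-rank vector autoregression. We ask which bodies and processes satisfy both requirements, and answer completely for stable stationary processes of every dimension and lag, with no assumption on the noise law. The body must be a parallelepiped, even if only the latent variables of one view are uniform. If the whole state is uniform, the noise takes finitely many values and writes the digits of a mixed-radix expansion. All these processes are identifiable up to affine maps under continuous injective mixing. The main step is a theorem of independent interest: if a sum of two independent random vectors is uniform on a convex body and one of them has an atom, then that vector is supported on a finite grid, and the body is a prism in every direction of the grid.

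## 1 Introduction

Recovering latent variables from nonlinear observations requires assumptions on how they are generated. A convenient one is that they are uniform on a convex body, since the contrastive loss then converges to a cross-entropy between conditional distributions [Zimmermann et al., 2021]. Another, natural for time series, is that they follow a vector autoregressive (VAR) process [Yao et al., 2022].

The theory of the multi-view method MuLTI [Huang et al., 2023] uses both. However, the marginal law of a stationary VAR is determined by its matrices and its noise, so the two assumptions constrain each other. They are compatible on an interval, where $z_t=z_{t-1}/2\pm1/4$ with fair signs is uniform. *Which convex bodies can carry such a process, and what dynamics do they allow?*

The closest geometric result says that a convex self-affine tile is a parallelepiped [Zaitseva, 2020]. It corresponds to one lag, with noise assumed uniform on a finite digit set. Two difficulties separate it from our question. First, general noise may be continuous or unevenly weighted, so no tiling is given. Second, with several lags or a partial view, the contribution of the past is no longer an affine copy of the present, so self-similarity is lost.

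We overcome these difficulties in three steps:

1. We classify the decompositions of the uniform law on a convex body in which one summand has an atom (Theorem 1). This also covers nonlinear transitions whose noise has a bounded density.
2. We show that autoregressive memory forces atoms, which determines the body and the dynamics (Theorems 2 and 3).
3. We use the resulting digit structure to prove identifiability (Theorem 4).

Complete proofs are in Appendix B.

## 2 Methodology

### 2.1 Problem Formulation

Let $(z_t)_{t\in\mathbb Z}$ be a strictly stationary process in $\mathbb R^d$ with

$$z_t=f(z_{t-1},\dots,z_{t-L})+\epsilon_t,\qquad \epsilon_t\text{ independent of }(z_s)_{s<t}.\tag{1}$$

We call it a *stable VAR* if $f=\sum_{\tau=1}^L A_\tau z_{t-\tau}$ and the companion matrix has spectral radius below one. It has *full rank* if $A_L$ is invertible. Its impulse responses are $\Psi_0=I$ and $\Psi_k=\sum_{\tau\le\min(k,L)}A_\tau\Psi_{k-\tau}$. The latent variables of a view are $Cz_t$, where $C$ selects coordinates. We allow any matrix $C$.

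Put $J=[-\frac12,\frac12]$. A *prism* is a convex body affinely equivalent to $M\times J$. Let $U_N$ be uniform on the $N$ points $-\frac{N-1}2,\dots,\frac{N-1}2$. A *digit* is a variable $cU_N$ with $c>0$ and $N\ge2$, and its *scale interval* is $(c,Nc]$. A *digit sum* is a finite, possibly empty, sum of independent digits.

### 2.2 General Additive Transitions

Equation (1) writes the state as a sum of two independent vectors. We first study this constraint alone.

**Theorem 1 (A summand with an atom is a finite grid).** *Let $Y,W$ be independent, with $Y+W$ uniform on a convex body $K\subset\mathbb R^d$. Assume one of the following:*

- *(i) $W$ has an atom;*
- *(ii) $Y$ has a bounded density;*
- *(iii) the law of $Y$ is not singular, and $K$ or the convex hull of one summand's support is centrally symmetric.*

*Then, in suitable affine coordinates, $K=M\times J^r$ for some $0\le r\le d$, and $W$ is a translate of $(0,W_1,\dots,W_r)$, where the $W_i$ are independent digit sums.*

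The boundary of $K$ is arbitrary, and (i) and (ii) require no symmetry. In particular, a convex body tiled by finitely many, and at least two, translates of any measurable set is a prism.

**Corollary 1 (Uniformity restricts nonlinear dynamics).** *Let $z_t$ satisfy (1) with $f$ measurable, and be uniform on a convex body $K$.*

- *(a) If $\epsilon_t$ has a bounded density, then $f$ almost surely takes finitely many values. It is almost surely constant if $K$ is not a prism, or if $L=1$ and $f$ is continuous.*
- *(b) If $K$ is an ellipsoid and $d\ge2$, then for every noise law, either $f$ or $\epsilon_t$ is almost surely constant.*

### 2.3 Linear Causal Transitions

For a VAR, the atom required by Theorem 1 exists automatically. To reach a small cap of $K$, many past shocks must be nearly extreme together. Without atoms, this event is too rare to account for the volume of the cap.

**Theorem 2 (Only parallelepipeds carry uniform autoregressions).** *Let $z_t$ be a stable full-rank VAR. If $Cz_t$ is uniform on a convex body $K\subset\mathbb R^m$, then $K$ is a parallelepiped.*

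Thus no number of lags or hidden variables makes a view uniform on a triangle, a hexagon or a disc. When the whole state is uniform, an affine change of coordinates reduces to $K=J^d$.

**Theorem 3 (Uniform autoregressions are digit expansions).** *A stable full-rank VAR is uniform on $J^d$ if and only if the following hold.*

- *(a) The noise coordinates are independent digit sums, $\epsilon_{j,t}\sim\sum_l c_{jl}U_{N_{jl}}$.*
- *(b) If $\epsilon_{j,t}$ is nonconstant, column $j$ of every $\Psi_k$ has at most one nonzero entry.*
- *(c) For each $i$, the intervals $|\Psi_k(i,j)|\cdot(c_{jl},N_{jl}c_{jl}]$, over all $(k,j,l)$ with $\Psi_k(i,j)\ne0$, partition $(0,1]$.*

*For $L=1$, these are exactly the stable processes*
$$z_{i,t}=\frac{\pm z_{\pi(i),t-1}+U_{N_i}}{N_i},$$
*where $\pi$ is a permutation, the signs and integers $N_i\ge1$ are fixed, and the variables $U_{N_i}$ are drawn independently for each $i,t$.*

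Independence of the noise coordinates, usually an assumption, is here a consequence. The noise never has a density. Hence a VAR model that keeps both a uniform convex marginal and a conditional density must let its noise depend on the past, as truncation at the boundary does.

### 2.4 Identifiability

Suppose the observations are $g(z_t)$, where $g$ collects the views, and let $h$ be an encoder composed with $g$. Arguments that differentiate transition densities do not apply to the processes in Theorem 3. Their digit structure suffices instead.

**Theorem 4 (All uniform autoregressions are identifiable).** *Let $z_t$ be a stable full-rank VAR, uniform on $J^d$, and let $h:J^d\to\mathbb R^{d'}$ be continuous and injective. If $h(z_t)$ is a stable VAR of any lag, then $h$ is affine. If also $d'=d$ and both noises have independent nonconstant coordinates, then $h_i(z)=s_iz_{\pi(i)}+b_i$ for a permutation $\pi$.*

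The competing model is not assumed uniform or of full rank. The theorem concerns the law of the process and makes no claim about a particular training loss.

## 3 Examples

### 3.1 A Process With Several Lags

Higher lags give processes that are not interleaved first-order chains. Consider

$$z_t=\tfrac12z_{t-1}-\tfrac14z_{t-2}+\tfrac18z_{t-3}+\epsilon_t,\qquad \epsilon_t\text{ uniform on }\{\pm\tfrac3{16},\pm\tfrac5{16}\}.$$

Here $\sum_k\Psi_kx^k=(1+x/2)/(1-x^4/16)$, and the noise has scale intervals $(\frac12,1]$ and $(\frac18,\frac14]$. Lags $0$ and $1$ together partition $(\frac1{16},1]$, and later lags repeat this pattern at scales $16^{-n}$. By Theorem 3, $z_t$ is exactly uniform on $J$.

### 3.2 Ablation of the Hypotheses

| Hypothesis removed | Counterexample |
|---|---|
| (i)–(iii) in Theorem 1 | The even and odd binary digits of a uniform variable give two singular continuous summands. |
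| Full rank in Theorem 2 | The process $z_t=\epsilon_t$ can be uniform on any body. |
| Stability in Theorem 2 | A noiseless rotation preserves the disc. |
| Convexity in Theorem 2 | With fair bits $b_t$, the process $z_t=(z_{t-1}+b_t)/(1+i)$ is uniform on the twindragon. |
| Continuity in Theorem 4 | For $z_t=(z_{t-1}+U_3)/3$, exchanging the digit values $0$ and $1$ in every position preserves the law of the process. |

## 4 Related Works

**Decompositions of uniform laws.** Krasner and Ranulac [1937] treated discrete intervals by a symmetry argument, of which Lemma 2 is a continuous multivariate relative; see Ghidelli [2022] for its history. Lewis [1967] described the summands of the uniform law on an interval, and Chernick [1981] studied the scalar uniform AR(1) process. In higher dimensions, Wojtaszczyk [2009] showed that sums of independent *log-concave* vectors yield uniform laws on convex bodies only as products. Our summands need not be log-concave, and nontrivial digit sums never are.

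**Tilings.** Zaitseva [2020, Theorem 4] proved that convex self-affine attractors are parallelepipeds. Protasov and Zaitseva [2021] classified polyhedral sets with self-affine tilings. Theorem 1 drops self-affinity and allows general measures, while Theorem 2 allows arbitrary noise, lags and projections. We borrow two devices from the study of tiles and spectral sets: isolating opposite facets by high-frequency asymptotics, and deducing symmetry from Minkowski's theorem (see Kolountzakis and Papadimitrakis [2002]).

**Identifiability.** Zimmermann et al. [2021], Yao et al. [2022] and Huang et al. [2023] work with conditional densities. The recent guarantees of Klindt et al. [2026] and Tolle et al. [2026, Theorem 2] use Gaussian transitions. Theorem 4 treats the discrete transitions that uniformity forces.

## 5 Conclusion

We have classified the stable full-rank autoregressions that are uniform on a convex body and shown that all are identifiable. For nonlinear transitions, our results do not cover every decomposition in which neither summand has an atom. We leave open whether any decomposition into two nonconstant summands, in dimension at least two, forces the body to be affinely a Cartesian product.

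## A Notations and Terminology

| Notation | Meaning |
|---|---|
| Convex body | Compact convex set with nonempty interior |
| $u_K$, $\lvert K\rvert$ | Uniform law (or its density) on $K$, and volume of $K$ |
| Summand of $u_K$ | A probability law $\nu$ with $\mu*\nu=u_K$ for some probability law $\mu$, or a vector with law $\nu$ |
| $\hat\nu(\xi)$ | The entire function $\int e^{\xi\cdot x}\,d\nu(x)$, $\xi\in\mathbb C^d$ |
| Divisor | The irreducible components of a zero set, with their orders of vanishing |
| Real-normal hyperplane | $\{\xi\in\mathbb C^d:e\cdot\xi=\lambda\}$, where $e\in\mathbb R^d\setminus\{0\}$ and $\lambda\in\mathbb C$ |
| $S^\delta$ | The cap $\{x\in S:\omega\cdot x\ge\max_{y\in S}\omega\cdot y-\delta\}$, for a specified unit vector $\omega$ |

## B Proofs

### B.1 Assumptions and Cited Results

In B.2 and B.3, $X=Y+W$ has law $u_K=\mu*\nu$, with $Y\sim\mu$ and $W\sim\nu$. Both supports are compact, and their convex hulls $P$ and $Q$ satisfy $K=P+Q$.

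Besides standard analysis, we use the following results. The last three are in Schneider [2014].

- **Lewis [1967].** A finitely supported summand of the uniform law on an interval is a translate of a digit sum.
- **Brunn–Minkowski.** A convex body $S$ satisfies $|\frac12(S-S)|\ge|S|$, with equality only if $S$ is centrally symmetric.
- **Minkowski.** Full-dimensional convex polytopes with the same outer facet normals and corresponding facet areas are translates.
- **Straszewicz.** A compact convex set is the closed convex hull of its exposed points.

### B.2 Proof of Theorem 1

We first relate zeros of transforms to geometry.

**Lemma 1 (Zeros determine product structure).**

- *(a) Compactly supported probability laws whose transforms have the same divisor are translates.*
- *(b) Every summand of $u_{K_1\times K_2}$ is the product of its two marginals.*
- *(c) If $\hat u_K$ vanishes on a real-normal hyperplane, then $K$ is a prism and the order of vanishing is one.*

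*Proof.* (a) The ratio of the transforms is $e^G$, with $G$ entire and $G(0)=0$. By Hadamard's factorization theorem, $G$ is linear on each complex line through $0$. Hence $G(\xi)=v\cdot\xi$. The ratio is positive on $\mathbb R^d$, so $v$ is real.

(b) Every irreducible component of the zero set of $\hat u_{K_1}(\xi_1)\hat u_{K_2}(\xi_2)$ has the form $H\times\mathbb C^{d_2}$ or $\mathbb C^{d_1}\times H$, with $0\notin H$. The divisor of $\hat\nu$ is a combination of these components, so it equals the divisor of $\hat\nu(\xi_1,0)\hat\nu(0,\xi_2)$. Apply (a) and compare means.

(c) Choose coordinates in which the hyperplane is $\xi_d=\lambda$, and write
$$K=\{(x',s):x'\in M,\ a(x')\le s\le b(x')\},$$
with $a$ convex and $b$ concave. By uniqueness of transforms, $\int_{a(x')}^{b(x')}e^{\lambda s}ds=0$ on the interior of $M$. Thus $\lambda\neq0$ and $\lambda(b-a)\in2\pi i\mathbb Z$. By continuity $b-a$ is a constant $\ell$, so $a$ is affine.

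A shear fixing $e_d$ and a translation give $K=M\times[0,\ell]$ and preserve the hyperplane. The transform is now $\hat u_M(\xi')(e^{\ell\xi_d}-1)/(\ell\xi_d)$, which vanishes there to order one. ∎

**Lemma 2 (Under symmetry the sum determines its summands).** *If one of $K,P,Q$ is centrally symmetric, then $Y$ and $W$ are almost surely functions of $X$. If moreover $\mu$ is not singular, then $\nu$ has finite support.*

*Proof.* The characteristic functions of $Y-W$ and $X$ have equal modulus. By Plancherel, $Y-W$ has a density $p$ with $\|p\|_2^2=1/|K|$, supported in $K'=P-Q$. Cauchy–Schwarz gives $|K'|\ge|K|$, with equality only if $p=u_{K'}$.

If $K$ is symmetric, then $\frac12(K'-K')=\frac12(K-K)$ is a translate of $K$. Equality therefore holds in Brunn–Minkowski, so $K'$ is symmetric and is a translate of $K$. Cancelling $P$ shows that $Q$ is symmetric.

For the first assertion we may thus assume $Q=-Q$, after translating and possibly exchanging $Y$ and $W$. Then $K'=K$ and $p=u_K$. Hence $\hat\mu(\xi)\hat\nu(-\xi)=\hat\mu(\xi)\hat\nu(\xi)$, so $\nu$ is symmetric and $\mathbb E[Y\cdot W]=0$.

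Define
$$a(X)=\mathbb E[Y\mid X],\qquad b(X)=\mathbb E[W\mid X],\qquad c(X)=\mathbb E[Y\cdot W\mid X].$$
The bounded functions $au_K$, $bu_K$ and $cu_K$ have transforms $\hat\nu\nabla\hat\mu$, $\hat\mu\nabla\hat\nu$ and $\nabla\hat\mu\cdot\nabla\hat\nu$. On $i\mathbb R^d$, $\hat\nu$ is real and $\nabla\hat\nu$ is imaginary, so
$$\widehat{au_K}\cdot\overline{\widehat{bu_K}}=-\widehat{cu_K}\;\overline{\hat u_K}.$$
Plancherel and $u_K^2=u_K/|K|$ give $\mathbb E[a\cdot b]=-\mathbb E[c]=0$. Since $a+b=X$,
$$\mathbb E|b|^2=\mathbb E[b\cdot X]=\mathbb E[W\cdot X]=\mathbb E|W|^2.$$
Thus $W=b(X)$ almost surely.

If $\mu$ is not singular, choose a Borel set $E$ such that $\mu|_E$ is nonzero and has density at most some $\kappa<\infty$. Let $\nu(F)>0$. The event $\{Y\in E,W\in F\}$ is determined by $X$, so the nonzero measure $\mu|_E*\nu|_F$ has a density with values in $\{0,1/|K|\}$. This density is at most $\kappa\nu(F)$. Every set of positive $\nu$-mass therefore has mass at least $1/(\kappa|K|)$, so the support is finite. ∎

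**Lemma 3 (Atoms occupy all vertices).** *The law $\nu$ has an atom if and only if $\mu$ has a bounded density. In that case $Q$ is a polytope and each vertex is an atom.*

*Proof.* An atom at $w$ gives $\nu(\{w\})\,\mu*\delta_w\le u_K$, so $\mu$ has a bounded density. Conversely, suppose the density is at most $\kappa$, and let $\omega$ expose a point $w$ of $Q$. Since $X\in K^\delta$ implies $W\in Q^\delta$,
$$|K^\delta|/|K|=\mathbb P(X\in K^\delta,\ W\in Q^\delta)\le\kappa|K^\delta|\,\nu(Q^\delta).$$
Letting $\delta\to0$ gives $\nu(\{w\})\ge1/(\kappa|K|)$. There are thus finitely many exposed points, and Straszewicz's theorem applies. ∎

*Proof of Theorem 1.* By Lemmas 2 and 3, each of (ii) and (iii) implies (i). Assume (i) and induct on $d$. The case $d=1$ follows from Lemmas 2 and 3 and Lewis's theorem. Note that the conclusion makes the zero set of $\hat\nu$ a locally finite union of real-normal hyperplanes. By Lemma 1(a), this union is nonempty unless $\nu$ is a point mass.

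Let $d\ge2$. A point mass satisfies the conclusion with $r=0$. If $K$ is a prism, Lemma 1(b) and induction finish the proof. By Lemma 1(c), it therefore suffices to show that **if $\nu$ is not a point mass, then $\hat\nu$ vanishes on a real-normal hyperplane.**

*Step 1: lower-dimensional support.* Suppose that, after translation, $Q$ spans a proper subspace $V$. Let $p$ be the density of $\mu$. By Fubini, $p*\nu=u_K$ holds almost everywhere on some coset of $V$ meeting the interior of $K$. So $\nu$ is a summand of the uniform law on a convex body in $V$, and induction gives the hyperplane. From now on, $Q$ is a $d$-dimensional polytope.

*Step 2: comparing opposite faces.* Fix a facet of $Q$, and choose coordinates $x=(x',s)$ in which it is the top face. Arrange that $s$ ranges over $[0,1]$ on $K$ and over $[0,\theta]$ on $Q$. Both $P$ and $Q$ have interior points, so $0<\theta<1$.

Let $F_0,F_1\subset\mathbb R^{d-1}$ be the bottom and top faces of $K$, and put $\Phi_j(\xi')=\int_{F_j}e^{\xi'\cdot x'}dx'$. The face $F_1$ contains a translate of the chosen facet, so $\Phi_1\not\equiv0$. Let $\nu_0,\nu_1$ be the restrictions of $\nu$ to the bottom and top faces of $Q$, viewed in $\mathbb R^{d-1}$. They are nonzero by Lemma 3. Fix $\xi'$ in the dense open set
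$$\Omega=\{\Phi_1\hat\nu_0\hat\nu_1\ne0\}\subset\mathbb C^{d-1}.$$

Let $\Gamma=\partial K\cap\{0<s<1\}$, with surface measure $\sigma$ and outer normal $\mathbf n$. The divergence theorem gives
$$\zeta|K|\,\hat u_K(\xi',\zeta)=e^\zeta\Phi_1-\Phi_0+\int_\Gamma e^{\xi'\cdot x'+\zeta s}\,\mathbf n_d\,d\sigma.$$
The normal is never vertical on $\Gamma$. By the coarea formula, the image of $\sigma$ under $s$ is absolutely continuous. The Riemann–Lebesgue lemma yields
$$(\zeta+2\pi in)|K|\,\hat u_K(\xi',\zeta+2\pi in)\longrightarrow e^\zeta\Phi_1-\Phi_0\qquad(n\to\infty).\tag{2}$$

Take any sequence of integers $n\to\infty$ along which $e^{2\pi ins}$ converges weakly in $L^2(\nu)$, with limit $\chi$. Along it,
$$\hat\nu(\xi',\zeta+2\pi in)\longrightarrow\Lambda(\zeta):=\int e^{\xi'\cdot x'+\zeta s}\chi\,d\nu.\tag{3}$$
Both sequences are locally bounded in $\zeta$, so both limits are locally uniform. On the bottom face $\chi=1$, and on the top face $\chi$ is a constant of modulus one. Hence
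$$|\Lambda(-t)|\to|\hat\nu_0(\xi')|,\qquad e^{-\theta t}|\Lambda(t)|\to|\hat\nu_1(\xi')|\qquad(t\to+\infty).\tag{4}$$

Thus $\Lambda$ has exponential type but is not of the form $ae^{b\zeta}$, so it has a zero. Zeros of $\hat\nu$ are zeros of $\hat u_K$. By (2), (3) and Hurwitz's theorem,
$$\Lambda(\zeta)=0\quad\Longrightarrow\quad e^\zeta\Phi_1(\xi')=\Phi_0(\xi').\tag{5}$$
In particular $\Phi_0(\xi')\ne0$, so $F_0$ is a facet. All zeros of $\Lambda$ have real part $\rho=\log|\Phi_0/\Phi_1|$.

The entire functions $\Lambda(\rho+\zeta)$ and $\overline{\Lambda(\rho-\bar\zeta)}$ have the same zeros with multiplicity, and equal modulus on the imaginary axis. Hadamard's theorem gives $|\Lambda(\rho+t)|=e^{bt}|\Lambda(\rho-t)|$ for real $t$ and some real $b$. By (4), $b=\theta$ and $e^{\theta\rho}|\hat\nu_1|=|\hat\nu_0|$. By density of $\Omega$,
$$|\hat\nu_0|\,|\Phi_1|^\theta=|\hat\nu_1|\,|\Phi_0|^\theta\qquad\text{on }\mathbb C^{d-1}.\tag{6}$$

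*Step 3: opposite faces are translates.* Multiply $\mu$, $\nu$ and $u_K$ by $e^{ts}$ and normalize. This preserves the convolution identity. As $t\to+\infty$, the last two laws converge to the normalized $\nu_1$ and to $u_{F_1}$, since the horizontal sections of $K$ converge to $F_1$. The first converges along a subsequence. So the normalized $\nu_1$ is a summand of $u_{F_1}$, and it has an atom. The same holds for $\nu_0$ and $F_0$, with $t\to-\infty$. By induction, every component of the zero set of $\hat\nu_0\hat\nu_1$ is a real-normal hyperplane.

Along any irreducible hypersurface $H$, equation (6) gives
$$\operatorname{ord}_H\hat\nu_0-\operatorname{ord}_H\hat\nu_1=\theta\,(\operatorname{ord}_H\Phi_0-\operatorname{ord}_H\Phi_1).$$
If the integer on the left were nonzero, $H$ would be a real-normal hyperplane. Lemma 1(c) would then bound the absolute value of the right side by $\theta<1$, a contradiction. So both sides vanish for every $H$.

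By Lemma 1(a), $F_0$ is a translate of $F_1$, and the supports of $\nu_0,\nu_1$ are translates. As the vertices of $Q$ are atoms, the bottom face of $Q$ is a translate of its top facet.

*Step 4: finding the hyperplane.* The facet was arbitrary, so Minkowski's theorem shows that $Q$ is centrally symmetric. By Lemma 2, $\nu$ has finite support.

Apply a shear preserving $s$ so that $F_0=F_1$, and repeat Step 2. Simultaneous Diophantine approximation provides integers $n\to\infty$ for which $\chi=1$. Then $\Lambda=\hat\nu(\xi',\cdot)$, and by (5) it has a zero in $2\pi i\mathbb Z$. So the zero sets of the countably many entire functions $\hat\nu(\cdot,2\pi ik)$ cover $\Omega$. One of them vanishes identically, which gives the hyperplane. ∎

### B.3 Proof of Corollary 1

(a) Apply Theorem 1 with $Y=\epsilon_t$. If $K$ is not a prism, then $r=0$. If $L=1$ and $f$ is continuous, then $f(K)$ is finite and connected.

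(b) Take $K$ to be the unit ball and center both summands. The function $\hat u_K$ depends only on $\xi\cdot\xi$. Its zero components are quadrics $\xi\cdot\xi=c\neq0$, which are irreducible for $d\ge2$. So the divisors of $\hat\mu$ and $\hat\nu$ are orthogonally invariant, and by Lemma 1(a) so are $\mu$ and $\nu$.

Let $D=Y_1W_2-Y_2W_1$. The transform of $\mathbb E[D\mid X=x]\,u_K(x)$ is $\partial_1\hat\mu\,\partial_2\hat\nu-\partial_2\hat\mu\,\partial_1\hat\nu$, which vanishes because both gradients are radial. By Lemma 2, $D$ is a function of $X$, so $D=0$. But $\mathbb ED^2=2\operatorname{Var}(Y_1)\operatorname{Var}(W_1)$, so one summand is constant. ∎

### B.4 Proof of Theorem 2

The noises are i.i.d., and iterating the VAR gives
$$z_0=\sum_{k<n}\Psi_k\epsilon_{-k}+R_n,\tag{7}$$
with independent terms and $R_n\to0$ in probability. Put $G_k=C\Psi_k$ and $\epsilon=\epsilon_0$. The companion matrix is invertible. Hence, for all $k\ge0$, the entries of $G_k$ are exponential polynomials $\sum_\lambda p_\lambda(k)\lambda^k$, where $\lambda$ ranges over its eigenvalues and $0<|\lambda|<1$.

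**Lemma 4 (Memory forces atoms).** *Under the hypotheses of Theorem 2, every $G_k\epsilon$ has an atom.*

*Proof.* Define $q_k(\rho)=\sup_x\mathbb P(|G_k\epsilon-x|\le\rho)$.

*Lower bound.* Let $x_0\in K$ be farthest from the origin, and take caps in direction $x_0/|x_0|$. Each $x\in K^\delta$ satisfies $|x-x_0|^2\le2|x_0|\delta$, and convexity gives $u_K(K^\delta)\ge c\delta^m$ for small $\delta$. If $Cz_0\in K^\delta$, each $G_k\epsilon_{-k}$ lies in the $\delta$-cap of the convex hull of its support. A translate of that cap is contained in $K^\delta$. By independence,
$$\prod_{k<n}q_k(\rho)\ge c'\rho^{2m}\qquad\text{for all }n\text{ and all small }\rho.\tag{8}$$

*Upper bound.* Suppose $G_{k_0}\epsilon$ has no atom. Write the law of $\epsilon$ as a countable sum of nonzero measures $\eta_j$, where $\eta_j$ is carried by an affine subspace with direction space $V_j$ and gives no mass to its proper affine subspaces. Such a sum is obtained by removing the atoms, then the lines of positive remaining mass, and so on.

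Since $G_{k_0}\epsilon$ has no atom, $G_{k_0}V_j\ne\{0\}$ for every $j$. Choose a unit vector $v_j\in V_j$ and a coordinate $g_j(k)$ of $G_kv_j$ with $g_j(k_0)\ne0$. Set
$$\psi_j(\rho)=\sup\{\eta_j(\{x:|v\cdot x-a|\le\rho\}):v\in V_j,\ |v|=1,\ a\in\mathbb R\}.$$
Then $\psi_j(\rho)\to0$ as $\rho\to0$, because otherwise tightness and compactness would give a proper affine subspace of positive $\eta_j$-mass. With $\psi_j(\infty)$ denoting the total mass of $\eta_j$, we have
$$q_k(\rho)\le\sum_j\psi_j\big(\rho/|g_j(k)|\big).\tag{9}$$

Fix $0<\gamma<\min|\lambda|$. Choose $p\ge1$ so that the numbers $(\lambda/|\lambda|)^p$ generate a torsion-free group, and put $k_l=k_0+pl$. Each $g_j(k_l)$ is a nonzero exponential polynomial in $l$. Its dominant terms give
$$g_j(k_l)=l^a\beta^l\big(T(l\vartheta)+o(1)\big),$$
where $a\ge0$, $\beta>\gamma^p$, and $T$ is a nonzero trigonometric polynomial on a torus, possibly constant. By torsion-freeness, we may take $1$ and the coordinates of $\vartheta$ rationally independent.

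The zero set of $T$ has measure zero. By Weyl's equidistribution theorem, the upper density of $\{l:|T(l\vartheta)|\le\delta\}$ tends to zero with $\delta$. Thus, for each $j$, the Cesàro means of $\psi_j(\gamma^{k_l}/|g_j(k_l)|)$ tend to zero. Dominated convergence in (9) gives
$$\kappa_n:=\frac1n\sum_{l<n}q_{k_l}(\gamma^{k_l})\longrightarrow0.$$

Take $\rho=\gamma^{k_n}$ in (8). Monotonicity of $q_k$ and the arithmetic–geometric mean inequality give $c'\gamma^{2m(k_0+pn)}\le\kappa_n^{\,n}$. This fails for large $n$. ∎

*Proof of Theorem 2.* Split off segments until $K=M\times J^r$, where $M$ is a point or is not a prism. In the second case, let $\Pi$ project onto the coordinates of $M$. Each $\Pi G_k\epsilon$ is a summand of $u_M$ and has an atom by Lemma 4, so it is constant by Theorem 1. Equation (7) then makes $\Pi Cz_0$ constant, contradicting its uniformity on $M$. Hence $M$ is a point. ∎

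### B.5 Proof of Theorem 3

Suppose $z_t$ is uniform on $J^d$. Then $\epsilon$ is a centered summand of $u_{J^d}$, and it has an atom by Lemma 4. Lemma 1(b) and the one-dimensional case of Theorem 1 give (a).

By (7) and (a), each $\Psi_ke_j\epsilon_{j,0}$ is also a summand of $u_{J^d}$. Its coordinates are independent by Lemma 1(b), yet are multiples of a single variable. This gives (b).

Now assume (a) and (b). The coordinates of $z_0=\sum_k\Psi_k\epsilon_{-k}$ use disjoint sets of digits, so they are independent. It remains to show that $z_{i,0}$ is uniform on $J$ exactly when (c) holds for $i$.

The uniform law on an interval of length $b$ has $2n$-th cumulant $b^{2n}B_{2n}/(2n)$, where the Bernoulli number $B_{2n}$ is nonzero. Adding a digit with scale interval $(a,b]$ to an independent uniform variable on $aJ$ gives a uniform variable on $bJ$. So that digit has cumulant $(b^{2n}-a^{2n})B_{2n}/(2n)$.

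All variables here are bounded and symmetric. Hence $z_{i,0}$ is uniform on $J$ if and only if the intervals $(a,b]$ in (c) satisfy $\sum(b^{2n}-a^{2n})=1$ for every $n\ge1$. Equivalently,
$$\int_0^\infty t^{2n-1}\Big(\sum\mathbf 1_{(a,b]}(t)-\mathbf 1_{(0,1]}(t)\Big)dt=0\qquad(n\ge1).$$
The bracket is integrable, has bounded support, and is a left-continuous step function locally on $(0,\infty)$. By polynomial approximation in $t^2$, these identities hold exactly when it vanishes, which is (c).

Finally, let $L=1$. The summand $A_1z_{t-1}$ has independent coordinates, so $A_1J^d$ is an axis-parallel box. Thus $A_1$ has exactly one nonzero entry in each row and column. If $a_i$ is the entry in row $i$, then $u_{a_iJ}$ is a summand of $u_J$. Comparing zeros of the transforms gives $|a_i|=1/N_i$ for an integer $N_i$, and dividing them gives $\epsilon_{i,t}\sim U_{N_i}/N_i$. Conversely, these recursions preserve $u_{J^d}$, and stability makes the stationary law unique. ∎

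### B.6 Proof of Theorem 4

Let $E$ be the finite support of $\epsilon$, and mark the parameters of $h(z_t)$ with primes. The states $z_0,z_{-1},\dots$ are continuous functions of $(\epsilon_0,\epsilon_{-1},\dots)\in E^{\mathbb N}$, whose law has full support. So
$$\epsilon'_0=h(z_0)-\sum_\tau A'_\tau h(z_{-\tau})$$
is also continuous on $E^{\mathbb N}$.

Since $h$ is injective, $\epsilon'_0$ is independent of the past of $z$. Given that past, it takes at most $|E|$ values. Its law therefore has finite support, and by continuity it takes finitely many values on all of $E^{\mathbb N}$. By compactness it depends on finitely many coordinates, say $\epsilon'_0=\phi(\epsilon_0,\dots,\epsilon_{-p})$. Stability now gives
$$h(z_0)=\sum_{k\ge0}\Psi'_k\,\phi(\epsilon_{-k},\dots,\epsilon_{-k-p}).\tag{10}$$
Both sides are continuous, so (10) holds for every noise sequence.

Fix $i$, and order the digits entering $z_{i,0}$ by decreasing scale. By Theorem 3(c), they form a mixed-radix expansion. The first $n$ digits select one of $m_n$ equal subintervals of $J$, where $m_n\to\infty$, and the remaining digits attain every position within it. By Theorem 3(b), none of these digits enters another coordinate.

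Consequently, any two points $x$ and $x+e_i/m_n$ of $J^d$ have representations differing only in those first $n$ digits. Such a change affects only a fixed finite set of terms in (10). So the continuous function
$$x\longmapsto h(x+e_i/m_n)-h(x)$$
takes finitely many values on its connected domain, and is a constant $v_{i,n}$.

Summing across the cube shows that $v_i=m_nv_{i,n}$ does not depend on $n$. The function $h(x)-\sum_ix_iv_i$ is therefore invariant under all the shifts $e_i/m_n$ within $J^d$. By continuity it is constant, so $h(x)=Sx+b$.

For the last assertion, $\epsilon'_0-S\epsilon_0$ is a function of the past. Taking conditional expectations given the past shows that it is constant. The convex hulls of both noise supports are full-dimensional axis-parallel boxes, and $S$ maps one onto a translate of the other. Hence $S$ permutes the coordinate axes. ∎
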